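# Rough Treatment Sets and the Limits of Bayesian Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian policy maker meets subjects at random and sees outcomes only for those she treats. Cripps (2016) shows that she learns who should be treated when this set is a convex polytope. We ask how irregular the set can be before this stops being true, and find the exact threshold. Let $\omega(r)$ bound the share of subjects who change status when the set is displaced by $r$. For connected sets with a known core and an uncertain location, every prior gives complete learning at every discount factor if $\int_0^1 dr/\omega(r)=\infty$. If the integral converges, then in two or more dimensions there is a prior under which complete learning has probability zero at every discount factor. The failure occurs because the location of a rough set is learned too quickly. *Journal of Economic Literature* Classification Numbers: C11, C44, D83

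Keywords: Experimentation, Incomplete Learning, Treatment Choice, Random Sets, Osgood's Condition.

## 1. INTRODUCTION

This paper asks how rough a treatment set can be and still be discovered through voluntary participation. The setting is that of Cripps (2016). Subjects arrive one at a time, those in an unknown set benefit from treatment, and the rest are harmed by it. Cripps takes the set to be a polytope with a bounded number of faces and an absolutely continuous prior. He shows that even a myopic policy maker, who treats only those who would volunteer, eventually finds all of it.

We show that neither convexity nor a finite parameterisation is needed. Suppose the treatment set is connected, contains a known ball, and has an uncertain location. Suppose also that displacing it by $r$ changes the status of at most a share of order $\omega(r)$ of the population. In two or more dimensions, learning is guaranteed for all such priors if and only if

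$$\int_0^1\frac{dr}{\omega(r)}=\infty. \tag{1}$$

This is the condition of Osgood (1898) for uniqueness in differential equations. It holds for $\omega(r)=r$, which covers all convex sets and all sets of finite perimeter. Both classes have infinite Vapnik–Chervonenkis dimension. It holds for $\omega(r)$ of order $r\log(1/r)$, and fails for order $r\log^2(1/r)$. Whenever it fails, one prior makes learning incomplete with probability one, at all discount factors and all noise levels.

The intuition is as follows. After $t$ periods, the data cannot detect a displacement much smaller than $r_t$, where $\omega(r_t)=1/t$. Beliefs are therefore blurred at this scale, and any frontier of the treated group is lined by a strip of subjects who are treated although their benefit is in doubt. The strip has width at least of order $r_t$. A false frontier is overturned if infinitely many subjects arrive in it, and (1) says that $\sum_t r_t=\infty$. For polytopes $r_t$ is of order $1/t$, so the sum only just diverges.

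A rough boundary is a better landmark than a smooth one, and so it makes $r_t$ smaller. Data from a rough part of the boundary can tell the policy maker exactly where some other frontier would be, without telling her whether that frontier exists. The strip of doubt then closes before anyone falls into it. In Cripps's account, a margin can vanish only after an unbounded amount of bad news from the region concerned. Here it vanishes with no news from that region at all.

Incomplete learning is familiar from Rothschild (1974) and Easley and Kiefer (1988). Recent results include Banihashem, Hajiaghayi, Shin, and Slivkins (2023) for myopic agents and Kaji, Kandori, and Yamamoto (2026) for optimising ones. That random covariates can make myopic behaviour succeed was shown by Woodroofe (1979) and Sarkar (1991), and for linear models by Bastani, Bayati, and Khosravi (2021). Those positive results are parametric.

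The closest general result is by Slivkins, Xu, and Zuo (2025). They characterise the success of the greedy algorithm when there are finitely many contexts and reward functions, and trace its failure to a "decoy" model that agrees with the truth on the actions it recommends. Their extension to infinite classes has finitely many arms and no contexts. In our setting a smaller treatment set is always a decoy for a larger one, and the issue is whether a decoy can be located quickly enough to do harm. To our knowledge, Theorem 2 is the first learning result for nonparametric priors on treatment sets, and Theorem 3 the first matching converse.

Three ideas are borrowed. The use of marginal subjects is due to Cripps, and Lemma 4 is an integrated form of his merging inequality. That irregularity speeds up the estimation of a location is classical; see Ibragimov and Has'minskii (1981). The chaining in Theorem 2 is in the spirit of the criteria in Brezis (2002) for a function to be constant.

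Section 2 gives the model and a running example, and Section 3 describes optimal policies. Section 4 proves that (1) is sufficient. Section 5 proves that it is necessary, and that uncertainty about location cannot be dropped even for convex polygons. Section 6 allows unknown and heterogeneous treatment effects.

### 1.1. An Example with a Surveyor

The mechanism is easiest to see when the information about location comes from outside. Subjects are uniform on $(0,1)$, and so is an unknown cutoff $Z$. With probability $p$, independently of $Z$, everybody benefits. Otherwise only those below $Z$ do. At date $t$ a surveyor, who knows only $Z$, announces an interval of length $e_t$ that contains it.

A myopic policy maker treats a subject above the announced interval only if she gives probability at least $1/2$ to everybody benefiting. By Doob's inequality, the chance that she ever does so is at most $2p$. The chance that subject $t$ falls inside the interval is at most $e_t$. Hence somebody above $Z$ is treated with probability at most $2p+\sum_t e_t$.

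This probability is the same whether or not everybody benefits, because the two cases produce the same data until such a subject is treated. A good enough surveyor therefore stops exploration. In what follows, the boundary of the treatment set plays the surveyor's part.

## 2. MODEL

The population is an open ball $\mathcal X\subset\mathbb R^n$ with uniform probability measure $v$. We write $v(A)$ for $v(A\cap\mathcal X)$ and $\|\cdot\|$ for the maximum norm.

The treatment set $\theta$ is drawn from a prior $\mu$ on the space $\Theta$ of all open subsets of $\mathbb R^n$. We give $\Theta$ the usual $\sigma$-algebra of random set theory, by taking complements. It is then a standard Borel space (Molchanov (2005)).

In period $t=0,1,\dots$ a subject $x_t$ is drawn independently from $v$. An untreated subject has utility $y_t=0$. A treated subject has utility $y_t\in\{-1,1\}$, drawn independently with mean $g_\theta(x_t)$, where

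$$g_\theta(x):=\beta\,(2\cdot\mathbf 1_\theta(x)-1),\qquad 0<\beta<1 .$$

The history $h_t$ lists the subjects and outcomes before period $t$. A policy specifies, measurably, the set $T_t=T_t(h_t)\subset\mathcal X$ of subjects who would be treated in period $t$. The policy maker maximises the expectation of $(1-\delta)\sum_t\delta^ty_t$, where $0\le\delta<1$.

Let $\mu_t$ be her posterior, given by Bayes' rule, and define

$$\pi_t(x):=\mu_t\{\theta:x\in\theta\},\qquad m_t(x):=\int g_\theta(x)\,d\mu_t=\beta(2\pi_t(x)-1).$$

We say that she *learns the treatment set* if $\mathbf 1_{T_t}(x)\to\mathbf 1_\theta(x)$ for $v$-almost every $x$. We write $\mathcal L$ for the set of subjects who belong to $T_t$ for all large $t$.

Three assumptions are used. For a measure $\nu$ on $\Theta$, let $\nu^z$ be its image under $\theta\mapsto\theta+z$. Let $\|\nu-\nu'\|_{TV}:=\sup_A|\nu(A)-\nu'(A)|$.

**ASSUMPTION 1** (uncertain location): *$\|\mu^z-\mu\|_{TV}\to0$ as $z\to0$.*

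This holds whenever $\theta$ is an arbitrary random shape plus an independent shift that has a density. It also holds for all of Cripps's priors. Translation sends a face with normal $\lambda$ and offset $\gamma$ to one with offset $\gamma+\lambda^Tz$, and translation is continuous in $L^1$.

A *modulus* is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$ and $\omega(r)/r$ non-increasing.

**ASSUMPTION 2** (roughness $\omega$): *For $\mu$-almost every $\theta$ there is $C_\theta<\infty$ such that $v(\theta\,\triangle\,(\theta+z))\le C_\theta\,\omega(\|z\|)$ for all $z\ne0$.*

A convex set meets each line parallel to $z$ in an interval, so it satisfies this with $\omega(r)=r$. So does any set of locally finite perimeter.

**ASSUMPTION 3:** *There is a ball $\Phi\subset\mathcal X$ such that, $\mu$-almost surely, $\theta\cap\mathcal X$ is connected and contains $\Phi$.*

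### 2.1. Example

Our running example is a jigsaw piece. Let $n=2$, write $x=(x',x'')$, and choose coordinates so that $\mathcal X\supset[-1,8]^2$. Fix positive numbers $b_0,b_1,\dots$ with

$$b_k\le b_{k+1}\le\sqrt2\,b_k, \tag{2}$$

and set $w_k:=2^{-k}b_k$ and $b_{-1}:=0$. Define the continuous function

$$f(s):=\kappa\sum_{i\ge0}2^{-i}\sqrt{b_i^2-b_{i-1}^2}\;\sin(2\pi2^is),$$

where $\kappa>0$ is small enough that $|f|\le1/4$. Let $F:=f\cdot\mathbf 1_{[2,5]}$, which is also continuous, and let

$$S:=\{x:\ F(x'')<x'<7+F(x''),\ \ F(x')<x''<7+F(x')\}.$$

This is a square whose opposite sides carry matching rough profiles. Along a flat part of its lower side lie the disjoint *pockets*

$$K_j:=[2s_j,3s_j]\times[0,s_j],\qquad s_j:=4^{-j},\quad j\ge1 .$$

Let $Z$ be uniform on $Q:=[-\frac14,\frac14]^2$. Let $\xi_j\in\{0,1\}$ equal one with probability $p_j:=1/(j+1)$, all these variables being independent. The treatment set is

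$$\theta:=Z+\Big(S\setminus\bigcup_{j:\,\xi_j=0}K_j\Big).$$

Thus the policy maker is unsure where the piece lies and which pockets benefit.

We say that a number or vector has *order* $k\ge0$ if its norm lies in $(2^{-k-2},2^{-k-1}]$. The letters $c$ and $C$ denote positive constants that depend only on $\beta$, $(b_k)$, $\kappa$ and $\mathcal X$. They may change from line to line.

**LEMMA 1:** *If $r$ has order $k$, then $cw_k\le\int_0^1|f(s+r)-f(s)|\,ds\le Cw_k$. The prior in the example satisfies Assumptions 1 and 3, and $v(\theta\,\triangle\,(\theta+z))\le Cw_k$ whenever $z$ has order $k$.*

The lemmas are proved in the appendix.

## 3. THE POLICY MAKER'S OPTIMISATION PROBLEM

We need only two features of optimal behaviour. Information is never harmful, so a subject who expects to gain is treated. Also, treating $x$ can reveal no more than whether $x\in\theta$, which is worth little when $\pi_t(x)$ is small.

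**DEFINITION 1:** *For $0<\tau\le\frac12$, a policy is $\tau$-regular if, after every history,*

$$\{x\in\mathcal X:\pi_t(x)\ge\tfrac12\}\subset T_t\subset\{x\in\mathcal X:\pi_t(x)\ge\tau\}.$$

*It is regular if it is $\tau$-regular for some $\tau$.*

**LEMMA 2:** *For every prior and every $\delta<1$ there is a stationary optimal policy. If ties are broken in favour of treatment, it is $\tau$-regular with $\tau=(1-\delta)/2$.*

The case $\delta=0$ is the myopic policy, or voluntary participation. Results for regular policies therefore cover volunteers and patient planners together.

### 3.1. Example 2.1 Continued

One might worry that a cautious policy maker would stay away from the rough boundary and so learn little from it. The matching sides prevent this. Consider the zones

$$E_1:=(-1,1)\times(3,4),\qquad E_2:=(3,4)\times(-1,1),\qquad E:=E_1\cup E_2 .$$

Give each $x\in E_1$ the *twin* $x^*:=x+(7,0)$, and each $x\in E_2$ the twin $x^*:=x+(0,7)$. For $x\in E_1$,

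$$x\in\theta\iff x'>Z'+f(x''-Z''),\qquad x^*\in\theta\iff x'<Z'+f(x''-Z''). \tag{3}$$

The same holds on $E_2$ with the coordinates exchanged. The posterior law of $Z$ has a density, so equality in (3) has probability zero, and

$$\pi_t(x)+\pi_t(x^*)=1 . \tag{4}$$

One twin of each pair is therefore always willing to be treated, and the two are equally informative. The policy maker in effect runs a full trial on $E$.

**LEMMA 3:** *In the example, under any regular policy, there are functions $\hat Z_t\in Q$ of $h_t$ such that*

$$\mathbb P(\hat Z_t-Z\text{ has order }k)\le Ce^{-ctw_k}\qquad\text{for all }t,k\ge0 .$$

*The same holds with $w_k=2^{-k}$ for any prior under which $\theta$ agrees with $Z+(0,7)^2$ on $E$ and its twins, where $Z$ is uniform on $Q$.*

In the example, summing over $t$ and $k$ gives

$$\sum_t\mathbb E\|\hat Z_t-Z\|\le C\sum_k2^{-k}\Big(1+\frac1{w_k}\Big)=C\Big(2+\sum_k\frac1{b_k}\Big). \tag{5}$$

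## 4. LEARNING THE TREATMENT SET

We first record two properties of beliefs. We then rule out over-treatment, which needs no assumption on the prior, and under-treatment, which is where (1) enters.

### 4.1. Properties of Bayesian Learning

The first property says that the policy maker cannot remain unsure of an event while she keeps treating subjects whose outcomes are correlated with it. For an event $A\subset\Theta$, define the posterior covariance

$$\gamma_t^A(x):=\int_A\big(g_\theta(x)-m_t(x)\big)\,d\mu_t .$$

**LEMMA 4:** *For every prior, policy and event $A$, $\ \mathbb E\sum_t\int_{T_t}\gamma_t^A(x)^2\,dv\le1$.*

The second property says that beliefs are almost unchanged by a displacement that the data could not have detected. Let $q_\theta(x)$ be the distribution of the outcome when $x$ is treated. Let $H^2(q,q'):=1-\int\sqrt{dq\,dq'}$, and put

$$D(\theta,z):=\int H^2\big(q_\theta(x),q_{\theta+z}(x)\big)\,dv .$$

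In the present model $D(\theta,z)\le v(\theta\,\triangle\,(\theta+z))$.

**LEMMA 5:** *For every prior, policy, date $t$ and shift $z$,*

$$\mathbb E\|\mu_t^z-\mu_t\|_{TV}\le\|\mu^z-\mu\|_{TV}+\int\min\{1,\sqrt{2tD(\theta,z)}\}\,d\mu, \tag{6}$$

$$\sup_x|m_t(x+z)-m_t(x)|\le2\|\mu_t^z-\mu_t\|_{TV}. \tag{7}$$

It matters that (7) holds for all $x$ at once, because the position of a false frontier is chosen by the data.

### 4.2. Subjects Outside the Treatment Set

The status of a subject who keeps being offered treatment is eventually known. A regular policy then withdraws the offer if the subject would be harmed.

**THEOREM 1:** *Take any prior and any regular policy. Almost surely, for $v$-almost every $x$, if $x\in T_t$ infinitely often then $x\in\mathcal L\cap\theta$.*

*Proof.* Let $\mu_\infty$ be the posterior given the infinite history, and use it to define $\pi_\infty$ and $\gamma_\infty^A$. Let $\mathcal A$ be a countable algebra generating the events of $\Theta$. By martingale convergence, Lemma 4 and Fubini's theorem, the following hold $\mathbb P\otimes v$-almost everywhere, for all $A\in\mathcal A$:

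$$\pi_t(x)\to\pi_\infty(x),\qquad\gamma_t^A(x)\to\gamma_\infty^A(x),\qquad\mathbf 1_{T_t}(x)\,\gamma_t^A(x)\to0 .$$

Suppose $x\in T_t$ infinitely often. Then the signed measure $A\mapsto\gamma_\infty^A(x)$ vanishes on $\mathcal A$, and hence everywhere. So $g_\theta(x)$ is $\mu_\infty$-almost surely constant, and $\pi_\infty(x)\in\{0,1\}$.

Regularity gives $\pi_\infty(x)\ge\tau$, so $\pi_\infty(x)=1$ and $x\in\mathcal L$. Finally, for each $x$,

$$\mathbb P(\pi_\infty(x)=1,\ x\notin\theta)=\mathbb E\big[\mathbf 1_{\{\pi_\infty(x)=1\}}(1-\pi_\infty(x))\big]=0. \qquad\square$$

### 4.3. Subjects Inside the Treatment Set

Suppose a ball inside $\theta$ ends up partly treated and partly untreated. Lemma 4 will show that the measures of the marginal subjects in the ball have a finite sum.

Now walk from the treated part to the untreated part in steps too small for the data to detect. By Lemma 5, beliefs change little at each step, so the walk must land on a marginal subject. This bounds the margins from below, and under (1) the bounds are not summable.

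**THEOREM 2:** *Let $\mu$ satisfy Assumptions 1 and 2 for a modulus satisfying (1), and let the policy treat whenever $m_t(x)\ge0$. Almost surely, every connected component $U$ of $\theta\cap\mathcal X$ has $v(U\setminus\mathcal L)=0$ or $v(U\cap\mathcal L)=0$.*

*If Assumption 3 also holds and the policy is regular, the policy maker learns the treatment set almost surely.*

*Proof.* Fix an open Euclidean ball $B\subset\mathcal X$ and a number $a>0$. Define an event and a set of marginal subjects by

$$A:=\{\theta:g_\theta\ge a\text{ almost everywhere on }B\},\qquad M_t:=\{x\in B\cap T_t:m_t(x)\le a/2\}.$$

We show that $v(B\cap\mathcal L)\,v(B\setminus\mathcal L)=0$ almost surely on $A$.

*Step 1: The margins are summable.* For almost every $x\in M_t$,

$$\gamma_t^A(x)\ge\mu_t(A)(a-m_t(x))\ge\mu_t(A)\,a/2 .$$

The martingale $\mu_t(A)$ has a positive limit almost surely on $A$. Lemma 4 therefore gives

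$$\sum_tv(M_t)<\infty\qquad\text{almost surely on }A. \tag{8}$$

Thus almost every $x\in B$ lies in only finitely many $M_t$. Also $m_t(x)$ converges for almost every $x$. Take an $x$ with both properties.

- If $x\in\mathcal L$, then $m_t(x)>a/2$ for all large $t$.
- If $x\notin\mathcal L$, then $m_t(x)<0$ infinitely often. By convergence, $m_t(x)\le a/2$ for large $t$. Since $x\notin M_t$, it follows that $x\notin T_t$. Hence $m_t(x)<0$ for all large $t$.

*Step 2: A choice of step lengths.* Fix $u\ne0$ and let $\rho:=\|u\|$. We claim there are positive integers $\ell_t$ with

$$t\,\omega(\rho/\ell_t)\to0\qquad\text{and}\qquad\sum_t1/\ell_t=\infty. \tag{9}$$

For $\varepsilon>0$, let $\ell_t(\varepsilon)$ be the least $\ell\ge1$ with $t\,\omega(\rho/\ell)\le\varepsilon$. Since $1/\ell=\sum_{i\ge\ell}1/(i(i+1))$,

$$\sum_{t\ge1}\frac1{\ell_t(\varepsilon)}=\sum_{i\ge1}\frac1{i(i+1)}\Big\lfloor\frac{\varepsilon}{\omega(\rho/i)}\Big\rfloor .$$

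For $i\ge2$, the integral of $1/\omega$ over $[\rho/i,\rho/(i-1)]$ is at most $\rho/(i(i-1)\,\omega(\rho/i))$. So the series diverges by (1). Now take $\ell_t=\ell_t(1/j)$ on the $j$th of a sequence of consecutive blocks of dates, each long enough to add one to $\sum1/\ell_t$. This proves (9).

Let $G_t$ be the event that $|m_t(x+u/\ell_t)-m_t(x)|\le a/2$ for all $x$. Put $z=u/\ell_t$ in (6), and note that $\ell_t\to\infty$. The first term vanishes by Assumption 1. The second vanishes by Assumption 2, (9) and dominated convergence. Hence $\mathbb P(G_t)\to1$, by (7).

It follows that

$$\sum_t\mathbf 1_{G_t}/\ell_t=\infty\qquad\text{almost surely}. \tag{10}$$

Indeed, suppose the sum were bounded on an event $J$ of positive probability. Then $\sum_t\mathbb P(J\cap G_t)/\ell_t$ would be finite, although $\mathbb P(J\cap G_t)\to\mathbb P(J)>0$.

*Step 3: A lower bound on the margins.* Define

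$$\Gamma(u):=\{x\in B\cap\mathcal L:\ x+u\in B\setminus\mathcal L\},$$

$$\Gamma_t:=\{x\in B:\ x+u\in B,\ m_t(x)\ge0>m_t(x+u)\}.$$

By Step 1 and Fatou's lemma, $\liminf_tv(\Gamma_t)\ge v(\Gamma(u))$ almost surely on $A$.

Suppose $G_t$ occurs and $x\in\Gamma_t$. The points $x+iu/\ell_t$, for $0\le i\le\ell_t$, all lie in $B$. For some $i<\ell_t$, the function $m_t$ is non-negative at the $i$th point and negative at the next. The $i$th point is then in $T_t$ and has $m_t<a/2$, so it is in $M_t$.

Therefore $\Gamma_t$ is covered by $\ell_t$ translates of $M_t$, and

$$v(M_t)\ge\mathbf 1_{G_t}\,v(\Gamma_t)/\ell_t .$$

Comparing (8) and (10), we get $v(\Gamma(u))=0$ almost surely on $A$.

This holds simultaneously for all rational $u$. The function $u\mapsto v(\Gamma(u))$ is a multiple of a convolution of two indicators of bounded sets. It is therefore continuous, and vanishes everywhere. Its integral over $u$ is a positive multiple of $v(B\cap\mathcal L)\,v(B\setminus\mathcal L)$, so this product is zero.

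*Step 4: From balls to components.* Apply the above with $a=\beta$ to all balls with rational centre and radius. Almost surely, each such ball inside $\theta\cap\mathcal X$ is either contained in $\mathcal L$ or disjoint from it, up to a null set. Overlapping balls are of the same kind, so the kind is constant on each component.

Under Assumption 3 there is one component. It contains $\Phi$, where $\pi_t=1$ at all dates. Hence $v(\theta\setminus\mathcal L)=0$, and Theorem 1 completes the proof. $\square$

## 5. FAILING TO LEARN THE TREATMENT SET

We now show that (1) cannot be weakened. The argument uses the observation made in Section 1.1: whether a group is ever tried does not depend on whether it would benefit.

**LEMMA 6:** *Let $\theta=\theta(\xi,Y)$, where $\xi\in\{0,1\}$ is independent of $Y$. Suppose $\theta(0,Y)$ and $\theta(1,Y)$ agree outside a set $K(Y)$. Under any policy, the event that some subject in $K(Y)$ is ever treated is independent of $\xi$.*

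A pocket of the jigsaw piece can be tried for two reasons. The policy maker may become optimistic about it, which is unlikely when $p_j$ is small. Or she may treat one of its subjects by accident, because she has misplaced it. By (5), such accidents are rare when the sides are rough.

**THEOREM 3:** *Let $n\ge2$, and let $\omega$ be a modulus for which (1) fails. There is a prior satisfying Assumptions 1, 2 and 3 with the following property. For every $\beta\in(0,1)$ and every regular policy, almost surely $\theta\cap\mathcal X$ contains a non-empty open set in which no subject is ever treated, and the policy maker does not learn the treatment set.*

*Proof.* A change of units alters a modulus by a bounded factor, so we may assume $\mathcal X\supset[-1,8]^n$. First let $n=2$.

*Step 1: The prior.* The numbers $a_k:=2^k\omega(2^{-k})$ are non-decreasing. The integral of $1/\omega$ over $[2^{-k-1},2^{-k}]$ is at least $1/(2a_k)$, so $\sum_k1/a_k<\infty$. Define

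$$b_k:=\min_{0\le i\le k}a_i\,2^{(k-i)/2}.$$

Then $b_k\le a_k$ and $b_{k+1}=\min\{a_{k+1},\sqrt2\,b_k\}$, which gives (2). Moreover

$$\sum_k\frac1{b_k}\le\sum_k\sum_{i\le k}\frac{2^{-(k-i)/2}}{a_i}<\infty .$$

Take the prior of Example 2.1 for this sequence. If $z$ has order $k$, then $w_k\le\omega(2^{-k})\le4\omega(\|z\|)$. So Lemma 1 gives all three assumptions. By (5),

$$R:=\sum_t\mathbb E\|\hat Z_t-Z\|<\infty .$$

*Step 2: Each pocket is rarely tried.* Let $V_j$ be the event that some subject in $K_j+Z$ is ever treated. Fix $j$, and write

$$\alpha_t:=\mathbb P(\xi_j=1\mid h_t),\qquad\psi_t(x):=\mathbb P(x\in K_j+Z\mid h_t).$$

By Doob's inequality, $\alpha_t$ ever reaches $\tau/2$ with probability at most $2p_j/\tau$.

If $x\in\theta$, then either $\xi_j=1$ or $x\notin K_j+Z$. Hence $\pi_t(x)\le\alpha_t+1-\psi_t(x)$. When $\alpha_t<\tau/2$, every $x\in T_t$ therefore has $1-\psi_t(x)\ge\tau/2$. This gives

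$$\mathbb P\big(\alpha_t<\tau/2,\ x_t\in T_t\cap(K_j+Z)\big)\le\frac2\tau\,\mathbb E\int\psi_t(1-\psi_t)\,dv .$$

Given $h_t$, any guess about whether $x\in K_j+Z$ is wrong with probability at least $\psi_t(x)(1-\psi_t(x))$. Using the guess $K_j+\hat Z_t$, we obtain

$$\mathbb E\int\psi_t(1-\psi_t)\,dv\le\mathbb E\,v\big((K_j+Z)\,\triangle\,(K_j+\hat Z_t)\big)\le Cs_j\,\mathbb E\|\hat Z_t-Z\| .$$

Summing over $t$,

$$\mathbb P(V_j)\le\frac2\tau\,(p_j+CRs_j). \tag{11}$$

*Step 3: Some beneficial pocket is never tried.* By Lemma 6, $\mathbb P(V_j\cap\{\xi_j=1\})=p_j\,\mathbb P(V_j)$. This is summable in $j$, by (11). So almost surely only finitely many beneficial pockets are ever tried. But the $\xi_j$ are independent and $\sum_jp_j=\infty$, so almost surely infinitely many pockets are beneficial.

If no subject in $K_j+Z$ is ever treated, Lévy's conditional Borel–Cantelli lemma gives $\sum_tv(T_t\cap(K_j+Z))<\infty$ almost surely. Hence $v(\mathcal L\cap(K_j+Z))=0$, and the treatment set is not learned.

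*Step 4: Higher dimensions.* For $n>2$, use the cylinder $\theta\times\mathbb R^{n-2}$ and the zones $E\times(0,1)^{n-2}$. The cylinder meets $\mathcal X$ in a connected set, since its fibres are balls centred on a planar copy of $\theta$. All the estimates above change only by constant factors. $\square$

The failure is not caused by statistical difficulty. The proof of Theorem 1 shows that a policy maker who treated everybody would identify $\theta\cap\mathcal X$ up to a null set, under any prior. Note also that Theorem 3 concerns the class of sets with a given roughness. It does not say that every prior on rough sets fails.

### 5.1. Example 2.1 Continued

Within the example there is an exact test for each prior. If $\sum1/b_k<\infty$, Steps 2 and 3 above apply. If $\sum1/b_k=\infty$, the piecewise linear modulus with $\omega(2^{-k})=w_k$ satisfies (1), and Theorem 2 applies. So under every regular policy,

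$$\mathbb P(\text{the treatment set is learned})=\begin{cases}1&\text{if }\sum_k1/b_k=\infty,\\[2pt]0&\text{if }\sum_k1/b_k<\infty.\end{cases}$$

For $b_k=(k+6)^\lambda$ with $0\le\lambda\le2$, learning occurs exactly when $\lambda\le1$.

### 5.2. Convex Treatment Sets

It is tempting to think that, for convex sets, Assumption 1 could be replaced by continuity of $\pi_t$, since continuity already supplies marginal subjects. This is false. Two sides that are each located to within about $1/t$ can jointly locate a third much more precisely.

**PROPOSITION 1:** *Let $n=2$ and fix $\beta$, $\tau$ and $\varepsilon>0$. There is a prior on convex polygons with at most five sides that satisfies Assumption 3, makes every $\pi_t$ Lipschitz, and gives positive probability to $\theta$ being a square. Under any $\tau$-regular policy, conditional on $\theta$ being a square, there is probability at least $1-\varepsilon$ that it contains a triangle in which nobody is ever treated.*

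*Proof.* Let $Z$ be uniform on $Q$. Let $W$ be the number whose binary digits are taken alternately from $2Z'+\frac12$ and $2Z''+\frac12$. Then $W$ is uniform on $[0,1]$. Let $\xi\in\{0,1\}$ be independent of $Z$, with $\mathbb P(\xi=1)=\eta<\frac14$, and put

$$\theta:=\big(Z+(0,7)^2\big)\cap\{x:x'+x''<13+\eta W+2\xi\}.$$

If $\xi=1$, this is the whole square. If $\xi=0$, a corner triangle $K$ is removed. The position of each bounding line has a bounded density, and $\mu_t$ has a bounded density with respect to $\mu$. Hence each $\pi_t$ is Lipschitz.

By Lemma 3, the probabilities $\mathbb P(\|\hat Z_t-Z\|>t^{-0.9})$ have a summable bound that does not depend on $\eta$ or the policy. A uniform variable on $[0,1]$ lies within $2^{-k}/k^2$ of a multiple of $2^{-k}$ with probability at most $2/k^2$, which is also summable.

So, given $\zeta>0$, there are a date $t_0$, independent of $\eta$ and the policy, and an event $N$ of probability at most $\zeta$, with the following property. Outside $N$, for all $t\ge t_0$, the estimate $\hat Z_t$ yields correctly the first $\lfloor\frac34\log_2t\rfloor$ digits of both $2Z'+\frac12$ and $2Z''+\frac12$. It then yields twice as many digits of $W$.

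Consequently there are functions $W_t$ of $h_t$ such that $W\le W_t\le W+e_t$ outside $N$. Here $e_t:=1$ for $t<t_0$ and $e_t:=4t^{-3/2}$ afterwards.

A subject with $x'+x''\ge13+\eta W_t$ has $\pi_t(x)\le\mathbb P(\{\xi=1\}\cup N\mid h_t)$. This martingale ever reaches $\tau$ with probability at most $(\eta+\zeta)/\tau$. Outside $N$, all other subjects of $K$ lie in the strip

$$0\le x'+x''-13-\eta W\le\eta e_t,$$

which has measure at most $C\eta e_t$. The probability that anybody in $K$ is ever treated is therefore at most

$$\zeta+\frac{\eta+\zeta}{\tau}+C\eta\sum_te_t .$$

Choose first $\zeta$ and then $\eta$ to make this less than $\varepsilon$. By Lemma 6, conditioning on $\xi=1$ does not change this probability. $\square$

## 6. HETEROGENEOUS TREATMENT EFFECTS

Theorem 2 does not depend on the treatment effect taking two known values. Let $\Theta$ now be any standard Borel space on which translations act measurably. Suppose that treating $x$ gives a utility in $[-1,1]$ with a jointly measurable distribution $q_\theta(x)$ and mean $g_\theta(x)$, where $q_{\theta+z}(x+z)=q_\theta(x)$. The size of the effect, its discontinuities and the law of the noise may all be unknown.

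**THEOREM 4:** *Suppose Assumption 1 holds, and that $D(\theta,z)\le C_\theta\,\omega(\|z\|)$ for $\mu$-almost every $\theta$ and all $z\neq0$, where $\omega$ satisfies (1). Let the policy treat whenever $m_t(x)\ge0$. Almost surely, $v(U\setminus\mathcal L)=0$ or $v(U\cap\mathcal L)=0$ for every connected open $U\subset\mathcal X$ on which $g_\theta$ is locally bounded below by positive constants.*

*Proof.* The appendix proves Lemmas 4 and 5 in this generality. Steps 1–3 of Theorem 2 use only these lemmas, Assumption 1 and the bound on $D$. Apply them to all rational balls and all rational $a>0$, and conclude as in Step 4. $\square$

For outcomes in $\{-1,1\}$ we have $D(\theta,z)\le\frac12\int|g_\theta(x)-g_\theta(x-z)|\,dv$. So the theorem covers every effect function of locally bounded variation. Once treatment is established in a positive-measure part of such a region $U$, volunteers carry it to the whole of $U$.

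## A. APPENDIX

### A.1. Proof of Lemma 1

Let $r$ have order $k$. By orthogonality,

$$\int_0^1|f(s+r)-f(s)|^2ds=2\kappa^2\sum_i(b_i^2-b_{i-1}^2)\,4^{-i}\sin^2(\pi2^ir).$$

For $i\le k$ we have $2^i|r|\le\frac12$, so $4^{-i}\sin^2(\pi2^ir)$ lies between $4r^2$ and $\pi^2r^2$. These terms sum to between $w_k^2/4$ and $\pi^2w_k^2/4$. By (2), the remaining terms sum to at most $\sum_{i>k}2^{i-k}b_k^2\,4^{-i}=w_k^2$. So the $L^2$ norm is comparable to $w_k$.

For a trigonometric series with frequencies $2^i$, the $L^1$ and $L^2$ norms agree up to an absolute constant (Zygmund (1959), Chapter V, Theorem 8.20). This proves the first claim.

Assumption 1 holds because $Z$ has a density and is independent of the $\xi_j$. The set $\theta-Z$ is open, because the pockets accumulate only at the origin, which is not in $S$. It contains the central square $(\frac14,\frac{27}4)^2$, so $\theta\supset(1,6)^2$.

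A point of $\theta-Z$ with $x''\in[1,6]$ is joined to the central square by a horizontal segment. A point with $x'\in[1,6]$ is joined to it by a vertical segment. Any other point lies in a flat corner, and can move vertically within $\theta-Z$ until $x''\in\{1,6\}$. This proves Assumption 3.

Finally, let $z$ have order $k$. The set $S$ is the intersection of two bands. Within $[-1,8]^2$, the first band differs from its translate by $z$ on an area of at most

$$2\int_{-1}^8|z'+F(s-z'')-F(s)|\,ds\le C(\|z\|+w_k).$$

This uses the first claim and the fact that $w_k$ is decreasing. The second band is symmetric. The pockets add an area of at most $4\|z\|\sum_js_j$. Since $\|z\|\le w_k/b_0$, the total is at most $Cw_k$. $\square$

### A.2. Proof of Lemma 2

The state $(\mu_t,x_t)$ lies in a standard Borel space, there are two actions, and rewards are bounded. In such a problem the value satisfies Bellman's equation, and a stationary policy that always chooses a maximiser is optimal (Blackwell (1965)).

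Let $U(\nu)$ be the value at belief $\nu$ before the subject is drawn. Let $\pi$ be the probability that the current subject lies in $\theta$. The gain from treating this subject is

$$(1-\delta)\beta(2\pi-1)+\delta I,$$

where $I$ is the expected increase in $U$ from seeing the outcome.

The function $U$ is a supremum of integrals, with respect to $\nu$, of payoffs bounded in absolute value by $\beta$. It is therefore convex, and $I\ge0$. So the gain is non-negative when $\pi\ge\frac12$.

Write $\nu=\pi\nu_1+(1-\pi)\nu_0$, conditioning on whether the subject lies in $\theta$. Every posterior is a mixture of $\nu_1$ and $\nu_0$, with expected weight $\pi$ on $\nu_1$. By convexity, the expected value of $U$ after treatment is at most $\pi\beta+(1-\pi)U(\nu_0)$.

Following the optimal policy for $\nu_0$ shows that $U(\nu)\ge-\pi\beta+(1-\pi)U(\nu_0)$. Hence $I\le2\beta\pi$. The gain is then at most $\beta(2\pi-(1-\delta))$, which is negative when $\pi<(1-\delta)/2$. $\square$

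### A.3. Proof of Lemma 3

In the second case of the lemma, set $f=0$, $S=(0,7)^2$ and $b_k=1$ in what follows.

*An independent sample.* In period $s$, for each $x\in E$, designate $x$ if $\pi_s(x)\ge\frac12$, and designate $x^*$ otherwise. By (4), all designated subjects lie in $T_s$. Make a record as follows:

- if $x_s$ is a designated $x\in E$, record $(x,y_s)$;
- if $x_s$ is a designated twin $x^*$, record $(x,-y_s)$;
- otherwise record a blank.

The zones and their twins are disjoint, and translation preserves their measure. So, given $(\theta,Z,h_s)$, the recorded subject falls in any $E'\subset E$ with probability $v(E')$. By (3), the recorded sign has mean $g_{S+Z}(x)$ for almost every $x$. This law depends only on $Z$. The records are therefore independent and identically distributed given $Z$.

*Distances.* For $z,\tilde z\in Q$, put $d(z,\tilde z):=v\big(E\cap((S+z)\,\triangle\,(S+\tilde z))\big)$. We claim that

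$$cw_k\le d(z,\tilde z)\le Cw_k\qquad\text{if }z-\tilde z\text{ has order }k. \tag{A.1}$$

The area contributed by $E_1$ is $\int_3^4|z'-\tilde z'+\phi(s)|\,ds$, where $\phi(s):=f(s-z'')-f(s-\tilde z'')$. The contribution of $E_2$ is symmetric. If $f=0$, (A.1) is immediate.

Otherwise, the upper bound follows from Lemma 1. For the lower bound, $\phi$ has mean zero, so the integral is at least $|z'-\tilde z'|$. By the triangle inequality it is then at least $\frac12\int_3^4|\phi|$. If $z''-\tilde z''$ has order $k$, Lemma 1 gives the claim. If not, $z'-\tilde z'$ has order $k$, and we use $E_2$.

*The estimator.* We maximise over a grid, in the manner of Le Cam (1973). The case $t=0$ is trivial, so let $t\ge1$. Let $\bar k$ be the least integer $k\ge0$ with $tw_k\le1$. Let $\Lambda(z)$ be the sum of $y\,\mathbf 1_{S+z}(x)$ over the non-blank records $(x,y)$ made before date $t$. Let $\hat Z_t$ maximise $\Lambda$ on the grid $Q\cap2^{-\bar k-2}\mathbb Z^2$.

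Condition on $Z$, and let $z_0$ be a nearest grid point. By (A.1), $d(z_0,Z)\le C/t$. For a grid point $z$, the difference $\Lambda(z)-\Lambda(z_0)$ is a sum of $t$ independent copies of a variable $\Delta\in\{-1,0,1\}$ with

$$\mathbb E\Delta=-\beta\big(d(z,Z)-d(z_0,Z)\big),\qquad\mathbb E\Delta^2\le d(z,Z)+d(z_0,Z).$$

Using $e^s\le1+s+s^2$ for $|s|\le1$,

$$\mathbb Ee^{\beta\Delta/2}\le1-\tfrac14\beta^2d(z,Z)+\tfrac34\beta^2d(z_0,Z).$$

Markov's inequality now gives

$$\mathbb P(\hat Z_t=z\mid Z)\le\mathbb P\big(\Lambda(z)\ge\Lambda(z_0)\mid Z\big)\le Ce^{-\beta^2t\,d(z,Z)/4}.$$

Let $k<\bar k$. At most $C4^{\bar k-k}$ grid points $z$ have $z-Z$ of order $k$. By (2),

$$tw_k\ge2^{(\bar k-1-k)/2}\,tw_{\bar k-1}>2^{(\bar k-1-k)/2},$$

so the number of such points is at most $C(tw_k)^4$. With (A.1), the probability that $\hat Z_t-Z$ has order $k$ is at most $C(tw_k)^4e^{-ctw_k}$. This is the stated bound after a change of constants.

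For $k\ge\bar k$ we have $tw_k\le1$, and the bound holds once $C\ge e^c$. $\square$

### A.4. Proof of Lemma 4

Let $\alpha_t:=\mu_t(A)$. The subject $x_t$ is independent of $(\theta,h_t)$, and $y_t$ is part of $h_{t+1}$. So when $x_t\in T_t$,

$$\mathbb E\big[(\alpha_{t+1}-\alpha_t)\,y_t\mid h_t,x_t\big]=\mathbb E\big[(\mathbf 1_A-\alpha_t)\,y_t\mid h_t,x_t\big]=\gamma_t^A(x_t).$$

Since $|y_t|\le1$, the Cauchy–Schwarz inequality gives

$$\mathbf 1_{T_t}(x_t)\,\gamma_t^A(x_t)^2\le\mathbb E\big[(\alpha_{t+1}-\alpha_t)^2\mid h_t,x_t\big].$$

Take expectations and sum over $t$. The expected squared increments of a martingale in $[0,1]$ sum to at most one. $\square$

### A.5. Proof of Lemma 5

Let $P_\theta$ be the law of $h_t$ when the state is $\theta$ and the given policy is followed. The pairs $(\theta,h_t)$ and $(\theta+z,h_t)$ have the same second marginal. Their conditional laws given $h_t$ are $\mu_t$ and $\mu_t^z$. So the total variation distance between the two pairs is $\mathbb E\|\mu_t^z-\mu_t\|_{TV}$.

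Compare both with $(\theta+z,\tilde h)$, where $\theta\sim\mu$ and $\tilde h\sim P_{\theta+z}$. Its distance from the first pair is at most $\|\mu^z-\mu\|_{TV}$. Its distance from the second is $\int\|P_\theta-P_{\theta+z}\|_{TV}\,d\mu$.

After any history, the laws of the next observation under $\theta$ and $\theta+z$ have Hellinger affinity at least $1-D(\theta,z)$. By induction, $P_\theta$ and $P_{\theta+z}$ have affinity at least $(1-D(\theta,z))^t$. Therefore

$$\|P_\theta-P_{\theta+z}\|_{TV}\le\sqrt{1-(1-D(\theta,z))^{2t}}\le\sqrt{2tD(\theta,z)},$$

which proves (6).

Finally, $g_\theta(x)=g_{\theta+z}(x+z)$, so $m_t(x)=\int g_\theta(x+z)\,d\mu_t^z$. Since $|g_\theta|\le1$, this differs from $m_t(x+z)$ by at most $2\|\mu_t^z-\mu_t\|_{TV}$. This proves (7). $\square$

### A.6. Proof of Lemma 6

Write the outcome of treatment as $y_t=\epsilon_t\,(2\cdot\mathbf 1_\theta(x_t)-1)$, where the $\epsilon_t$ are independent signs with mean $\beta$. Fix $Y$, the subjects and the signs, and run the policy once with $\xi=0$ and once with $\xi=1$.

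The two runs coincide up to and including the first decision to treat a subject in $K(Y)$. Whether such a decision is ever taken is therefore a function of $Y$, the subjects and the signs. These are jointly independent of $\xi$. $\square$
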